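# Acceleration and its limits for pseudo-monotone gradient equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equation $F(x)=0$, where $F=\nabla f$ is $L$-Lipschitz and pseudo-monotone in the sense of Karamardian, and where the values of both $f$ and $F$ are available. Let $D$ be the initial distance to the solution set, let $\Delta$ be the initial gap in $f$, and put $K=\min\{LD/\epsilon,\ L\Delta/\epsilon^2\}$. Gradient methods reach $\|F(x)\|\le\epsilon$ in $O(K)$ evaluations, and $O(K^{1/2})$ evaluations suffice if $f$ is convex. We prove that the dimension-free randomized complexity of the pseudo-monotone problem lies strictly between these two orders. We give a randomized method that needs $K^{4/5+o(1)}$ evaluations in expectation, and its analysis uses only smoothness and quasiconvexity. In sufficiently high dimension, every randomized method needs $\Omega(K^{2/3})$ evaluations. The exact exponent is left open.

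**MSC:** 90C26; 90C60; 65H10

**Keywords:** nonlinear equations; pseudo-monotone mapping; quasiconvex function; acceleration; oracle complexity

## 1 Introduction

Consider the system of nonlinear equations
$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$
where $F=\nabla f$ is $L$-Lipschitz and pseudo-monotone, that is,
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge 0. \tag{1.2}$$
By Karamardian [1], (1.2) holds if and only if $f$ is pseudoconvex, which means that $f(y)<f(x)$ implies $\langle F(x),y-x\rangle<0$. Such a function is quasiconvex (its sublevel sets are convex), and its minimizers are the solutions of (1.1).

A *query* at $x$ returns $f(x)$ and $F(x)$. We count the queries needed to find a point with $\|F(x)\|\le\epsilon$, and we seek bounds that do not depend on $n$. For an initial point $x_0$, put
$$D=\operatorname{dist}(x_0,\operatorname{argmin}f),\qquad \Delta=f(x_0)-\inf f,\qquad K=\min\Big\{\frac{LD}{\epsilon},\frac{L\Delta}{\epsilon^2}\Big\},$$
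with $D=\infty$ if there is no minimizer.

The known results fall into two groups. Those of the first group apply to (1.1) but are not accelerated. The gradient method needs $O(L\Delta/\epsilon^2)$ queries, which is optimal for general smooth functions [2]. For smooth quasiconvex $f$, $N$ steps of Nesterov's normalized gradient method reduce the gap to $O(LD^2/N)$ [3, 4]. Following them with $N$ gradient steps gives the bound $O(LD/\epsilon)$. To our knowledge, the resulting $O(K)$ is the best bound known for (1.1).

The results of the second group are accelerated but assume more. For convex $f$, the optimal order is $K^{1/2}$ [5–7]. Beyond convexity, acceleration has been obtained from a Lipschitz Hessian [8], from quasar-convexity [9], and from an aiming condition on the gradient [10]. These bounds depend on an additional constant that pseudo-monotonicity does not control.

Feng, Sun and Wang [11] brought conjugate gradient directions to pseudo-monotone equations, with $F$ not necessarily a gradient. They proved global convergence from the following consequence of (1.2):
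$$\langle F(y),y-x^*\rangle\ge0\quad\text{for all }y\text{ and all solutions }x^*. \tag{1.3}$$
The purpose of conjugate directions is to be faster than the gradient direction. Their work therefore raises the question of whether any such gain is possible under pseudo-monotonicity, even for gradient mappings, where conjugate gradient methods originate.

In this paper we show that a polynomial gain is possible, but that it is smaller than in the convex case.

- For every quasiconvex $f$ that is bounded below and has an $L$-Lipschitz gradient, a randomized method needs $K^{4/5+o(1)}$ queries in expectation (Theorem 2.1). Under an error bound with constant $\mu$, it halves the residual in $(L/\mu)^{4/5+o(1)}$ expected queries (Corollary 2.1).
- In high dimension, every randomized method needs $\Omega(K^{2/3})$ queries on some problem (1.1) (Theorem 3.1).
- If (1.2) is weakened to (1.3), then methods with bounded queries need $\Omega((LD/\epsilon)^2)$ of them in high dimension, even for gradient mappings (Proposition 3.1).

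For fixed $L$ and $\Delta$, the complexity of (1.1) thus lies between $\epsilon^{-4/3}$ and $\epsilon^{-8/5-o(1)}$. The corresponding orders are $\epsilon^{-1}$ for convex functions and $\epsilon^{-2}$ for general smooth functions.

Section 2 states and analyzes the method. Section 3 constructs the worst-case problems, and Section 4 lists what remains open.

## 2 Algorithm and convergence analysis

In this section, $f$ is quasiconvex and $F=\nabla f$ is $L$-Lipschitz. Replacing $f(x)$ by $(L/\epsilon^2)f(\epsilon x/L)$, we assume that $L=\epsilon=1$.

The whole computation *halts* as soon as a query gives $\|F(x)\|\le1$. We may therefore assume that $\|F(x)\|>1$ at each queried point. We write
$$u(x)=F(x)/\|F(x)\|,\qquad Q_t=\{x: f(x)\le t\}.$$
The closed ball is denoted by $B(x,r)$, and the projection onto a closed convex set $A$ by $P_A$. The letter $C$ and the $O(\cdot)$ notation refer to absolute constants, and $R_0$ is a sufficiently large absolute constant.

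Smoothness and quasiconvexity give
$$|f(y+d)-f(y)-\langle F(y),d\rangle|\le\tfrac12\|d\|^2, \tag{2.1}$$
$$f(q)\le f(y)\ \Longrightarrow\ \langle F(y),q-y\rangle\le0. \tag{2.2}$$
If $\|F(y)\|\ge r>0$, then (2.1) yields
$$f(y-ru(y))\le f(y)-\tfrac12r^2,\qquad B(y-ru(y),r)\subset Q_{f(y)}. \tag{2.3}$$

The method consists of two procedures that call each other. The first tries to find a value below the minimum of $f$ on a given ball.

**Algorithm 2.1** ($\mathrm{Ball}(x_0,R)$, for $R\ge R_0$)

**Step 0.** If $\|F(x_0)\|\ge3R$, return $x_0-3Ru(x_0)$. Otherwise set
$$m=\lceil R^{4/5}\rceil,\qquad M=R\sqrt m,\qquad h=R^{2/3},\qquad \Lambda=256\ln R.$$

**Step 1.** Compute $y_1=x_0$ and
$$y_{i+1}=P_{B(x_0,R)}\big(y_i-Ru(y_i)/\sqrt m\big),\qquad 1\le i<m.$$
Let $w$ be one of these points with the least value of $f$. Draw $i\in\{1,\dots,m\}$ uniformly at random, and set
$$c=y_i+Mu(y_i),\qquad \bar z=y_i,\qquad\bar\omega=M^2.$$

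**Step 2** (new round). If $\bar\omega>M^2+8R^2$, return $w$. Otherwise set $t=f(w)$, $H=h$ and $x=\mathrm{Descent}(w,h)$.

**Step 3** (new stage). If $H\ge4R^2$, return $x$. Otherwise set $(z,\omega)=(\bar z,\bar\omega)$ and
$$\kappa=\frac H\Lambda,\qquad\gamma=4M\sqrt\kappa,\qquad\theta=\sqrt{\frac{\gamma\kappa}{9\Lambda}}.$$
Define
$$\Gamma(y)=\|y-c\|^2-\bar\omega,\qquad \Phi(y)=f(y)+\frac\kappa2\ln\Big(1+\frac{\Gamma(y)^2}{\gamma^2}\Big),\qquad \lambda(y)=\frac{2\kappa\Gamma(y)}{\gamma^2+\Gamma(y)^2},$$
so that $\nabla\Phi(y)=F(y)+\lambda(y)(y-c)$.

**Step 4** (new iteration). Find a trial point $y$ on the segment $[x,z]$ such that
$$\Phi(y)\le\Phi(x),\qquad\langle\nabla\Phi(y),z-y\rangle\ge-\kappa/8. \tag{2.4}$$
If $f(y)<f(w)$, set $w=y$. If $\|F(y)\|^2\ge3H$, set $x=y-\sqrt{3H}\,u(y)$, double $H$, and go to Step 3.

**Step 5.** With $b=\nabla\Phi(y)$ and $\tau=\theta/\Gamma(y)$, update
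$$x\leftarrow y-\frac b3,\qquad z\leftarrow(1-\tau)z+\tau y-\frac{\tau}{\lambda(y)}b,\qquad \omega\leftarrow\omega+\frac\theta4-\frac{\theta^2\|b\|^2}{\kappa^2}.$$

**Step 6.** If $f(x)\le t-2H$, double $H$ and go to Step 3. Otherwise, if $\omega\ge\bar\omega+\gamma$, set $(\bar z,\bar\omega)=(z,\omega)$ and go to Step 2. Otherwise go to Step 4.

The second procedure decreases $f$ by a prescribed amount.

**Algorithm 2.2** ($\mathrm{Descent}(x_0,h)$, for $h\ge1$)

**Step 0.** Set $R=4h$. If $R<R_0$, take $\lceil2h\rceil$ steps $x\leftarrow x-u(x)$ from $x_0$ and return the result.

**Step 1.** Compute $x_1=\mathrm{Ball}(x_0,R)$. If $f(x_1)\le f(x_0)-h$, return $x_1$.

**Step 2.** If $f(x_1)<f(x_0)$, run the search of Lemma 2.1 below. Go to Step 1.

Every point returned by $\mathrm{Descent}(x_0,h)$ has value at most $f(x_0)-h$; in Step 0 this follows from (2.3). The **complete method** calls $\mathrm{Descent}(x_0,2^j)$ for $j=0,1,2,\dots$ until it halts. Its only parameters are $L$ and $\epsilon$.

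The idea of Algorithm 2.1 is as follows. A random supporting hyperplane from Step 1 is likely to pass within $O(R/\sqrt m)$ of the minimizer on the ball. Seen from the distant point $c$ behind this hyperplane, the sublevel sets can then recede by only $O(R/\sqrt m)$ before they lose that minimizer. On the other hand, if $f$ drops by $h$ while the sublevel set recedes by much less than $\sqrt h$, then there is a large gradient, which can be used for further descent. Each round therefore certifies a recession of about $\sqrt h$, and about $R/\sqrt{mh}$ rounds suffice.

Several ingredients are borrowed. The iteration in Step 1 is that of [3]. Step 5 is Nesterov's estimate sequence update [12], with a line search as in [6, 9], although here it bounds the distance from $c$ to a sublevel set instead of bounding $f$. Bounding such a distance by aggregated half-spaces goes back to Haugazeau [13]. The test in the next proof is an elementary counterpart of ball acceleration [14].

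**Lemma 2.1** *Let $R\ge R_0$, $\|x_1-x_0\|\le R^3$ and $0<f(x_0)-f(x_1)<R/4$. There is a deterministic search that makes $O(R^{2/3}\ln^3R)$ queries and halts the computation whenever*
$$f(x_1)<\min_{B(x_0,R)}f. \tag{2.5}$$

*Proof* Put $\ell=R^{2/3}$. We first describe a test for a level $t\ge f(x_1)$ and a ball $A=B(x_0,r)$ with $0\le r\le R$. Start from $x=x_1-u(x_1)$ and $z=x_0$. Repeatedly query $y=(\ell x+z)/(\ell+1)$, and update
$$x\leftarrow y-u(y)\ \text{ if } f(y)\le t,\qquad z\leftarrow P_A(z-\ell u(y))\ \text{ if } f(y)>t.$$
We always have $z\in A$, and $B(x,1)\subset Q_t$ by (2.3).

After an update of the first kind, the distance from $x$ to $A$ is at most $1$ plus $\ell/(\ell+1)$ times its previous value. Thus $O(\ell\ln R)$ such updates give $\operatorname{dist}(x,A)\le\ell+2$.

In an update of the second kind, (2.2) with $q=x+u(y)$ gives $\langle u(y),y-x\rangle\ge1$. Since $z-y=\ell(y-x)$, a second use of (2.2) gives $\langle u(y),z-q\rangle\ge\ell$ for all $q\in Q_t$. Hence $\|z-q\|^2$ decreases by at least $\ell^2$ for each $q\in Q_t\cap A$. More than $R^2/\ell^2=\ell$ such updates prove that $Q_t\cap A=\emptyset$.

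So, in $O(\ell\ln R)$ queries, the test either finds a point of $Q_t\cap B(x_0,r+\ell+2)$ or proves that $Q_t\cap A$ is empty. Put $E=\ell+3$. Testing $r=R$ and then bisecting on $r$, we obtain a number $d(t)\in[0,R]$ such that
$$d(t)\le\operatorname{dist}(x_0,Q_t).$$
If $d(t)<R$, we also obtain a point of $Q_t\cap B(x_0,d(t)+E)$.

Choose a power of two $J$ with $4E\le R/J<8E$, and put
$$t_j=f(x_0)-\frac jJ\big(f(x_0)-f(x_1)\big).$$
Let $d_0=0$, with the associated point $x_0$. Let $d_J=R$, and let $d_j=d(t_j)$ for $0<j<J$. By repeatedly keeping the half of the index interval with the larger increment, we find $j$ with $d_{j+1}-d_j\ge R/J$. This requires $O(\ln R)$ of the numbers $d_j$.

Since $d_j<R$, we have a point of $Q_{t_j}\cap B(x_0,d_j+E)$. The search ends with $\lceil R/(2J)\rceil=O(\ell)$ steps $x\leftarrow x-u(x)$ from this point. If it does not halt, then by (2.3) it reaches a point of $Q_{t_{j+1}}$ whose distance from $x_0$ is less than
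$$d_j+E+\frac R{2J}+1\le d_j+\frac RJ\le d_{j+1}.$$
This is impossible if $j+1<J$, and it contradicts (2.5) if $j+1=J$. □

We turn to Algorithm 2.1. In each stage we have $h\le H<4R^2$ and $M^2\le\bar\omega\le M^2+8R^2$. As $R_0$ is large, it follows that
$$M\ge4R,\qquad 1\le\kappa\le H/256,\qquad \kappa\le\gamma\le M^2,\qquad\bar\omega+2\gamma\le4M^2. \tag{2.6}$$
The Hessian of $\Phi-f$ at $y$ is
$$\lambda(y)I+4\kappa\frac{\gamma^2-\Gamma(y)^2}{(\gamma^2+\Gamma(y)^2)^2}(y-c)(y-c)^\top .$$
Here $\lambda(y)\le\kappa/\gamma\le1$. The second term is negative semidefinite unless $|\Gamma(y)|<\gamma$, and in that case its norm is at most $16\kappa M^2/\gamma^2=1$. Hence
$$\Phi(y+d)\le\Phi(y)+\langle\nabla\Phi(y),d\rangle+\tfrac32\|d\|^2. \tag{2.7}$$

The line search (2.4) is carried out as follows. If $\Phi(z)\le\Phi(x)$, take $y=z$. Otherwise let $x(s)=x+s(z-x)$, and bisect $[0,1]$ while maintaining $s_0<s_1$ and
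$$\Phi(x(s_0))\le\Phi(x)<\Phi(x(s_1)).$$
Stop when $(s_1-s_0)\|z-x\|^2\le\kappa/12$, and take $y=x(s_0)$. Then (2.7) gives $\langle\nabla\Phi(y),z-x\rangle\ge-\kappa/8$, which implies (2.4). If $\|z-x\|\le R^3$, this takes $O(\ln R)$ queries.

We call a pair $(z,\omega)$ *valid at level* $s$ if
$$\|q-c\|^2\ge\omega+\|q-z\|^2\qquad\text{for all }q\in Q_s. \tag{2.8}$$
A valid pair remains valid at all lower levels.

**Lemma 2.2** *Suppose that a stage starts with $H<4R^2$, $f(x)\le t-H$ and $\|x-c\|\le R^3$, and that $(\bar z,\bar\omega)$ is valid at level $t$. Then the stage is well defined, and the following statements hold.*

(i) *The pair $(z,\omega)$ is always valid at level $f(w)$.*

(ii) *The stage has $O(R^{8/15}\Lambda^{3/4})$ iterations. If it ends by doubling $H$, then the new $x$ and $H$ again satisfy $f(x)\le t-H$.*

(iii) *Each iteration increases $\max\{\|x-c\|,\|z-c\|\}$ by at most $M$.*

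*Proof* Initially $0\le\Gamma(x)\le R^6$, so that
$$\Phi(x)\le t-H+7\kappa\ln R\le t-H/2.$$
By (2.4) and (2.7), an iteration that reaches Step 5 decreases $\Phi(x)$ by at least $\|b\|^2/6$. Thus every trial point satisfies $f(y)\le\Phi(y)\le t-H/2$. If $\|F(y)\|^2\ge3H$, then by (2.3) Step 4 produces a point of value at most $t-2H$, as (ii) requires.

Suppose that $\|F(y)\|^2<3H$. For $\|d\|\le4\sqrt\kappa\le\sqrt H/4$, (2.1) gives
$$f(y+d)\le t-\frac H2+\frac{\sqrt3}4H+\frac H{32}<t.$$
Hence $B(y,4\sqrt\kappa)\subset Q_t$. By validity, $Q_t$ does not meet the open ball with center $c$ and radius $\sqrt{\bar\omega}$. Therefore $\|y-c\|\ge\sqrt{\bar\omega}+4\sqrt\kappa$, and so
$$\Gamma(y)\ge2\gamma,\qquad 0<\tau\le\frac12,\qquad \lambda(y)\ge\frac{\kappa}{\Gamma(y)},\qquad \frac{\tau}{\lambda(y)}\le\frac\theta\kappa. \tag{2.9}$$
In particular, Step 5 is well defined.

To prove (i), let $q\in Q_{f(w)}$ and put $v=b/\lambda(y)=y-c+F(y)/\lambda(y)$. Since $f(w)\le f(y)$, (2.2) gives
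$$\|q-c\|^2\ge\|y-c\|^2+2\langle v,q-y\rangle+\|q-y\|^2 .$$
Add $\tau$ times this inequality to $1-\tau$ times (2.8). Using the convexity of the squared norm and completing the square, we obtain
$$\|q-c\|^2\ge\|q-z^+\|^2+\omega+\tau(\|y-c\|^2-\omega)+2\tau(1-\tau)\langle v,z-y\rangle-\tau^2\|v\|^2,$$
where $z^+=(1-\tau)z+\tau y-\tau v$ is the updated point. We have $\omega<\bar\omega+\gamma$ before the update. So, by (2.4) and (2.9), the last three terms are at least
$$\theta/2,\qquad-\theta/4,\qquad-\theta^2\|b\|^2/\kappa^2,$$
respectively. The updated pair is thus valid.

For (ii), suppose that the stage has not ended after $T$ iterations. Then $\Phi(x)\ge f(x)>t-2H$, so the sum of $\|b\|^2$ over these iterations is at most $9H$. Consequently,
$$\gamma>\omega-\bar\omega\ge\frac{T\theta}4-\frac{9H\theta^2}{\kappa^2}=\frac{T\theta}4-\gamma .$$
Since $M=O(R^{7/5})$ and $\kappa\ge R^{2/3}/\Lambda$, this gives
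$$T<\frac{8\gamma}{\theta}=48(\Lambda M)^{1/2}\kappa^{-1/4}=O(R^{8/15}\Lambda^{3/4}).$$

For (iii), the displacement from $y$ in Step 4 is $\sqrt{3H}\le M$. In Step 5, (2.6) and (2.9) give
$$\lambda(y)\|y-c\|\le\frac{2\kappa\sqrt{\bar\omega+\Gamma(y)}}{\Gamma(y)}\le\frac{\kappa\sqrt{\bar\omega+2\gamma}}{\gamma}\le\frac{\sqrt\kappa}2,$$
and so $\|b\|\le2\sqrt H$. The new $x$ differs from $y$ by $\|b\|/3\le M$. The new $z$ differs from a point of the old segment $[x,z]$ by at most $\theta\|b\|/\kappa\le\sqrt\gamma\le M$. □

**Lemma 2.3** *For $R\ge R_0$, $\mathrm{Ball}(x_0,R)$ returns or halts almost surely, and the following statements hold.*

(i) *Any returned point lies in $B(x_0,R^3)$.*

(ii) *The procedure makes $O(R^{4/15}\ln R)$ calls to $\mathrm{Descent}(\cdot,R^{2/3})$ and $O(R^{4/5}\ln^4R)$ other queries.*

(iii) *With probability at least $1/2$, it halts or returns a point of value less than $\min_{B(x_0,R)}f$.*

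*Proof* The nested calls of Ball have radius $4R^{2/3}\le R^{3/4}$, so we may use induction on the depth of the recursion. By (iii) for the nested calls and Lemma 2.1, each pass through Steps 1 and 2 of Algorithm 2.2 is the last one with probability at least $1/2$. Each call $\mathrm{Descent}(w,h)$ therefore ends almost surely. Its output, if any, lies within $(4h)^3=64R^2$ of $w$.

The initial pair $(\bar z,\bar\omega)$ is valid at level $f(w)$ by (2.2) and the identity
$$\|q-c\|^2=M^2+\|q-y_i\|^2+2M\langle u(y_i),y_i-q\rangle. \tag{2.10}$$

As long as $w,x,z,\bar z$ stay in $B(c,R^3/2)$, Lemma 2.2 applies to the successive stages. Every completed round increases $\bar\omega$ by at least $4M\sqrt{h/\Lambda}$, so the number of rounds is at most
$$1+\frac{8R^2}{4M\sqrt{h/\Lambda}}=O(R^{4/15}\Lambda^{1/2}).$$
A round has $O(\ln R)$ stages. Hence there are $O(R^{4/5}\ln^3R)$ iterations in all.

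The largest distance of $w,x,z,\bar z$ from $c$ is initially at most $M+2R$. It grows by at most $64R^2$ per call of Descent and by at most $M$ per iteration. It is therefore $O(R^{34/15}\ln^3R)$, which is less than $R^3/2$ for large $R_0$. So the points never leave $B(c,R^3/2)$. This proves termination and (i). It also proves (ii), since each line search takes $O(\ln R)$ queries.

For (iii), let $p$ minimize $f$ on $B(x_0,R)$, and put $g=\|F(x_0)\|$. By (2.1),
$$f(p)\ge f(x_0)-gR-R^2/2.$$
If $g\ge3R$, the point returned in Step 0 has value at most $f(x_0)-3gR+9R^2/2<f(p)$. If $g<3R$, a point returned in Step 3 has value at most $f(x_0)-4R^2<f(p)$.

The only possible failure is therefore a return in Step 2 with $f(p)\le f(w)$. In that event, validity gives
$$\|p-c\|^2\ge\bar\omega>M^2+8R^2. \tag{2.11}$$
Failure also requires $f(p)\le f(y_j)$ for all $j$. The points $y_j$ are deterministic, so we may assume that this holds. Then $\rho_j=\langle u(y_j),y_j-p\rangle\ge0$ by (2.2). Define $y_{m+1}$ by the recursion of Step 1. Summing the inequalities
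$$\|y_{j+1}-p\|^2\le\|y_j-p\|^2-\frac{2R}{\sqrt m}\rho_j+\frac{R^2}m$$
gives $\sum_{j=1}^m\rho_j\le R\sqrt m$. Thus $\rho_i\le2R/\sqrt m$ with probability at least $1/2$. For such an index, (2.10) gives
$$\|p-c\|^2\le M^2+4R^2+4R^2,$$
which excludes (2.11). □

We now state the main result in the original scale.

**Theorem 2.1** *Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex and bounded below, and let $F=\nabla f$ be $L$-Lipschitz. Then the complete method halts almost surely at a point with $\|F(x)\|\le\epsilon$. With $\bar K=\max\{K,16\}$, its expected number of queries is at most*
$$\bar K^{4/5}\exp\big(C(\ln\ln \bar K)^2\big),$$
*where $C$ is an absolute constant.*

*Proof* The scaling preserves $K$, so let $L=\epsilon=1$. Let $T_B(R)$ and $T_D(h)$ be the suprema of the expected numbers of queries of Ball and Descent, taken over all dimensions, functions and starting points.

If $4h<R_0$, then $T_D(h)=O(1)$. Otherwise each pass of Algorithm 2.2 is the last one with conditional probability at least $1/2$, and so
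$$T_D(h)\le2T_B(4h)+Ch^{2/3}\ln^3(4h).$$
By Lemma 2.3(ii),
$$T_B(R)\le CR^{4/5}\ln^4R+CR^{4/15}(\ln R)\,T_D(R^{2/3}).$$
Put $\beta(R)=\max\{1,T_B(R)/R^{4/5}\}$ for $R\ge R_0$, and $\beta(R)=1$ for $R<R_0$. Since $\frac4{15}+\frac23\cdot\frac45=\frac45$, we obtain
$$\beta(R)\le C(\ln R)^4\,\beta(4R^{2/3}),\qquad R\ge R_0.$$
This recursion has depth $O(\ln\ln R)$. It follows that
$$T_D(h)\le h^{4/5}\exp\big(C(\ln\ln(16h))^2\big),\qquad h\ge1. \tag{2.12}$$

Let $j_0$ be the least integer with $2^{j_0}>\max\{\bar K,R_0\}$. Consider a call $\mathrm{Descent}(x_0,2^j)$ with $j\ge j_0$. If $K=\Delta$, this call cannot return, so it halts almost surely. If $K=D$, the ball $B(x_0,2^{j+2})$ contains a global minimizer, so the call halts with probability at least $1/2$ by Lemma 2.3(iii).

In both cases, the expected total number of queries is at most
$$\sum_{j<j_0}T_D(2^j)+\sum_{i\ge0}2^{-i}T_D(2^{j_0+i}).$$
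For $s\ge16$ we have $\ln\ln(2^is)\le\ln\ln s+\ln(1+i)$, and the series $\sum_i2^{-i/5}\exp(C\ln^2(1+i))$ converges. Since $2^{j_0}=O(\bar K)$, the assertion follows from (2.12). □

**Corollary 2.1** *Under the assumptions of Theorem 2.1, suppose that, for some $\mu>0$, one of the two inequalities*
$$\|F(x)\|\ge\mu\operatorname{dist}(x,\operatorname{argmin}f),\qquad \|F(x)\|^2\ge2\mu\,(f(x)-\inf f)$$
*holds on all of $\mathbb R^n$. Let $0<\epsilon<\|F(x_0)\|$ and $\chi=\max\{2L/\mu,16\}$. Then, without knowledge of $\mu$, a point with $\|F(x)\|\le\epsilon$ can be found in an expected number of queries at most*
$$\chi^{4/5}\exp\big(C(\ln\ln\chi)^2\big)\Big\lceil\log_2\frac{\|F(x_0)\|}\epsilon\Big\rceil .$$

*Proof* Restart the method from its last output $x$ with the tolerance $\|F(x)\|/2$. Either inequality gives $K\le2L/\mu$ for each run. □

The second condition is the Polyak–Łojasiewicz inequality. For comparison, without quasiconvexity, Yue, Fang and Lin [15] proved a lower bound proportional to $L/\mu$ under this inequality.

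## 3 Worst-case problems

This section gives two problems that limit what a method can achieve. In both, $x_0=0$ and $v_1,\dots,v_N$ are orthonormal vectors in $\mathbb R^n$. The output of a method is counted as one of its queries.

Problem 1 modifies the max-type function of Nemirovsky and Yudin [16]. It is smoothed by infimal convolution as in [17] and rotated at random as in [18]. The new feature is that the slope of each piece varies between the orders $N^{1/4}$ and $N^{1/2}$. This destroys convexity, but the variation is slow enough for the smoothed function to be pseudoconvex.

**Problem 1** Let $N\ge4$, $G=\sqrt N$, $\Theta=6G^2$ and $R_1=70N^{3/2}$. Let $\psi:\mathbb R\to\mathbb R$ be the inverse of the odd increasing function
$$a(s)=\int_0^s\Big(\frac2G+\frac{e^{-|r|/\Theta}}{\sqrt G}\Big)\,dr .$$
Define
$$\varphi_0(z)=-4G(N+1)+G\max\{\|z\|-R_1,0\},$$
$$\varphi_i(z)=-4Gi-\psi(\langle v_i,z\rangle),\qquad 1\le i\le N,$$
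and put
$$\varphi=\max_{0\le i\le N}\varphi_i,\qquad f(y)=\min_z\Big\{\varphi(z)+\frac12\|z-y\|^2\Big\},\qquad F=\nabla f.$$

From $a'\ge2/G$ and $|a''|\le a'/\Theta$ we obtain $0<\psi'\le G/2$ and, almost everywhere, $|\psi''|\le(\psi')^2/\Theta$. Hence every $\varphi_i$ is $G$-Lipschitz, and both $\exp(\varphi_i/\Theta)$ and $\varphi_i+\|\cdot\|^2/12$ are convex. These three properties pass to $\varphi$.

The minimum defining $f(y)$ is therefore attained at a unique point $p$. As usual for the Moreau envelope of a weakly convex function, $\|\cdot\|^2/2-f$ and $f+\|\cdot\|^2/10$ are convex. Thus $F$ exists and is $1$-Lipschitz. Moreover, $F(y)=y-p$ is a convex combination of subgradients of the pieces $\varphi_i$ that are active at $p$. We write $p_i=\langle v_i,p\rangle$.

Since
$$a(4GN)\le8N+6G^{3/2}\le14N, \tag{3.1}$$
the point $14N\sum_iv_i$ minimizes both $\varphi$ and $f$, with the value $\varphi_*=-4G(N+1)$. As $f(0)\le\varphi(0)=-4G$, we have
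$$D\le14N^{3/2},\qquad\Delta\le4N^{3/2}. \tag{3.2}$$

**Lemma 3.1** *The function $f$ of Problem 1 is pseudoconvex, and so $F$ satisfies (1.2).*

*Proof* Fix $y$, and put $g=F(y)=y-p$, so that $\|g\|\le G$. The subgradient inequality for $\exp(\varphi/\Theta)$ reads
$$\langle g,z-p\rangle\le\Theta\big(e^{(\varphi(z)-\varphi(p))/\Theta}-1\big)\qquad\text{for all }z. \tag{3.3}$$
If $g=0$, then $y$ is a global minimizer of $f$. Suppose that $g\ne0$ and $f(x)<f(y)$. Let $z$ attain the minimum defining $f(x)$, and put $\delta=\varphi(z)-\varphi(p)$. Then
$$\|x-z\|<s:=\sqrt{\|g\|^2-2\delta}.$$
We claim that
$$\langle g,z-p\rangle\le\|g\|(\|g\|-s). \tag{3.4}$$

Suppose first that $\delta\le-2G^2$. At the point $z+|\delta|g/(G\|g\|)$, the value of $\varphi$ is at most $\varphi(p)$. Applying (3.3) at this point gives
$$\langle g,z-p\rangle\le-\|g\|\,|\delta|/G\le-\|g\|\sqrt{2|\delta|}\le\|g\|(\|g\|-s).$$

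Otherwise $-2G^2<\delta<G^2/2$, and so $(\|g\|+s)^2\le(1+\sqrt5)^2G^2\le2\Theta$. Using $e^r\le1+r+r^2$ for $r\le1$ in (3.3), we get
$$\langle g,z-p\rangle\le\delta+\frac{\delta^2}\Theta\le\delta+\frac{2\delta^2}{(\|g\|+s)^2}=\|g\|(\|g\|-s).$$

This proves (3.4). Hence
$$\langle g,x-y\rangle=\langle g,x-z\rangle+\langle g,z-p\rangle-\|g\|^2<0,$$
as required. □

**Lemma 3.2** *Let $1\le k\le N$, and let $f_k$ be defined like $f$, but using only $\varphi_0,\dots,\varphi_k$. Suppose that $\|y\|\ge4R_1$, or that $|\langle v_j,y\rangle|\le1$ for all $j\ge k$. Then*
$$f(y)=f_k(y),\qquad F(y)=\nabla f_k(y),\qquad\|F(y)\|\ge1/18 .$$

*Proof* We first show that $\varphi(p)>\varphi_*$ and that no $\varphi_j$ with $j>k$ is active at $p$.

If $\|y\|\ge4R_1$, then $\|p\|\ge3R_1$. Hence $\varphi_0(p)>G\|p\|/2\ge\varphi_j(p)$ for all $j\ge1$, and both assertions follow.

In the other case, the optimality condition for $p$ has the form
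$$(1+\nu)p=y+\sum_{i=1}^N\alpha_i\psi'(p_i)v_i,\qquad \nu\ge0,\quad 0\le\alpha_i\le1.$$
Thus $-1\le p_j\le1+\psi'(p_j)\le G$ for $j\ge k$. On $[-G,G]$ we have $|\psi|\le\Theta/12$, and therefore $\psi'\le e^{1/12}\sqrt G\le1.1\sqrt G$. It follows that $p_k\le2.1\sqrt G$ and $\psi(p_k)<3G$. Also, $\psi(p_j)\ge-G/2$ for $j>k$. Hence, for such $j$,
$$\varphi_k(p)>-4Gk-3G>-4G(k+1)+G/2\ge\varphi_j(p).$$
The first inequality also gives $\varphi(p)>\varphi_*$.

In both cases, $p$ satisfies the optimality condition of the strongly convex problem that defines $f_k(y)$. This proves the two equalities.

To bound the gradient, let $I$ be the set of active indices $i\ge1$. For $i\in I$, put $s_i=\psi(p_i)=-\varphi(p)-4Gi$, and define
$$d_0=\sum_{i\in I}a'(s_i)v_i.$$
Then $\langle\nabla\varphi_i(p),d_0\rangle=-1$ for $i\in I$. The numbers $s_i$ belong to an arithmetic progression with difference $4G$, so that $\sum_{i\in I}e^{-2|s_i|/\Theta}\le1+\Theta/(4G)$. Therefore
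$$\|d_0\|\le\frac{2\sqrt N}G+\Big(\frac1G+\frac32\Big)^{1/2}\le4.$$
If $\varphi_0$ is not active, then $\langle F(y),d_0\rangle=-1$, and so $\|F(y)\|\ge1/4$.

If $\varphi_0$ is active, then $\|p\|>R_1$, because $\varphi(p)>\varphi_*$. Put $d=d_0-5p/\|p\|$. For $i\in I$ we have $s_i<4GN$, so $p_i\le14N$ by (3.1). Hence
$$\langle\nabla\varphi_i(p),d\rangle\le-1+5\cdot\frac G2\cdot\frac{14N}{R_1}=-\frac12,\qquad\langle\nabla\varphi_0(p),d\rangle\le-G.$$
Thus $\langle F(y),d\rangle\le-1/2$. Since $\|d\|\le9$, we conclude that $\|F(y)\|\ge1/18$. □

**Theorem 3.1** *Let $L,\epsilon>0$, $N\ge4$ and $n\ge10^6N^5$. For every randomized method, there is a pseudoconvex function $f$ on $\mathbb R^n$ with an $L$-Lipschitz gradient $F$ such that*
$$LD/\epsilon\le280N^{3/2},\qquad L\Delta/\epsilon^2\le1600N^{3/2},$$
*and such that, with probability at least $3/4$, each of the first $N$ queries has $\|F\|>\epsilon$. In particular, $\Omega(K^{2/3})$ queries are necessary in the worst case.*

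*Proof* Replacing $f(x)$ by $(400\epsilon^2/L)f(Lx/(20\epsilon))$ reduces the statement to the case $L=1$, $\epsilon=1/20$. Take Problem 1 with a uniformly random orthonormal system $v_1,\dots,v_N$. The bounds on $D$ and $\Delta$ are those of (3.2).

Fix the random choices of the method. Consider the auxiliary run in which the $k$th query $y_k$ is answered according to $f_k$. Then $y_k$ depends only on $v_1,\dots,v_{k-1}$. Given these vectors, each $v_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. By Markov's inequality,
$$\Pr\big(\|y_k\|<4R_1,\ |\langle v_j,y_k\rangle|>1\big)\le\frac{16R_1^2}{n-N}.$$
The sum of these probabilities over $1\le k\le j\le N$ is at most $1/4$.

Outside these events, Lemma 3.2 and induction on $k$ show that the auxiliary run coincides with the true run, and that $\|F(y_k)\|\ge1/18>\epsilon$ for $k\le N$. Averaging over the random choices of the method yields one orthonormal system with the required property. □

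The second problem shows that (1.3) cannot replace quasiconvexity in the analysis of Section 2. It is a variant of the chain of Carmon, Duchi, Hinder and Sidford [2].

**Problem 2** Fix smooth nondecreasing functions $A$ and $U$ on $\mathbb R$ with the following properties. The function $A$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The function $U$ equals $0$ on $(-\infty,-3]$ and $1$ on $[2,\infty)$, and $U'>0$ on $(-3,2)$. With $\xi_0=2$ and $\xi_i=\langle v_i,x\rangle$, put
$$f(x)=\sum_{i=1}^N\Big(\tfrac12\min\{\xi_i+1,0\}^2-A(\xi_{i-1})U(\xi_i)\Big),\qquad F=\nabla f.$$

**Proposition 3.1** *The mapping $F$ of Problem 2 satisfies (1.3), with $L=O(1)$ and $D=2\sqrt N$. There is an absolute constant $\epsilon_0>0$ with the following property. Let $r>0$, and let $n$ be sufficiently large in terms of $N$ and $r$. For every randomized method whose queries lie in $B(0,r)$, the vectors $v_i$ can be chosen so that, with probability at least $3/4$, each of the first $N$ queries has $\|F\|\ge\epsilon_0$.*

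*Proof* In the variables $\xi_i$, the Hessian is tridiagonal with bounded entries, so $L=O(1)$. Every partial derivative $\partial f/\partial\xi_i$ is nonpositive, and it vanishes if $\xi_i\ge2$. It is negative for the first index $i$ with $\xi_i<2$. The zeros of $F$ are therefore the points with $\xi_i\ge2$ for all $i$, and these are the minimizers. This gives (1.3) and $D=2\sqrt N$.

If $\xi_N<1$, then for the first index $i$ with $\xi_i<1$ we have
$$|\partial f/\partial\xi_i|\ge\epsilon_0:=\min\big\{1,\min_{[-2,1]}U'\big\}.$$
If $|\xi_j|\le1/2$ for all $j\ge k$, then the summands with $i>k$ vanish together with their gradients. The proof of Theorem 3.1 now applies, with $f_k$ the sum of the first $k$ terms. The exceptional probability is at most $4N^2r^2/(n-N)$, which is at most $1/4$ for large $n$. □

## 4 Conclusion

For gradient equations with a Lipschitz mapping and available function values, pseudo-monotonicity alone permits a polynomial acceleration over gradient methods. It does not permit the square-root complexity of convex problems. The dimension-free randomized complexity lies between $K^{2/3}$ and $K^{4/5+o(1)}$.

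We have not determined the exact exponent. Randomness enters Algorithm 2.1 only through the choice of one supporting hyperplane, and we do not know whether a deterministic method can achieve an exponent below $1$. The constants in the analysis are large, and the method has not been tested numerically.
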